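# Global Feature Importance for Tree Models: How Far Apart Are Shapley and Banzhaf?

Claude

*Autonomous unpublished manuscript*

## Abstract

The features of a tree ensemble are commonly ranked by their mean absolute Shapley value $\Phi_i$. Karczmarz, Mukherjee, Sankowski and Wygocki proposed using the cheaper mean absolute Banzhaf value $B_i$. They hypothesized that the two methods order features identically, and proved $\Phi_i=B_i$ for monotone functions of uniform bits. We determine the worst-case gap between the two scores. For every ensemble of depth $D$ with $L$ leaves in total, and every distribution with independent features:

- $B_i\le 3.3\sqrt D\,\Phi_i$, and the order $\sqrt D$ is optimal;
- $\Phi_i\le \min\{L^{C},(3e)^{D-1}\}\,B_i$ for an absolute constant $C$, and this is optimal up to the constants in the exponents.

The main result is the bound $L^C$, which depends on neither the depth nor the number of features. It follows from a new inequality: under any product measure, noise of a fixed rate reduces the $L^1$ norm of a linear combination of $k$ boxes by a factor at most polynomial in $k$, however much the boxes overlap and cancel. The corresponding earlier result concerns $k$ points of the uniform hypercube.

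## 1 Introduction

Explanations of individual predictions are often averaged to describe a whole model. The averages then decide which features are reported, studied or removed. If one attribution method is to replace another in this role, we need to know how much the replacement can change the outcome.

**Global impacts.** Let $f$ be a model with feature set $U=\{1,\dots,n\}$, and let $X$ be a random data point. For an input $x$, put $g_x(S)=\mathbb E f(x_S,X_{\bar S})$. The Shapley and Banzhaf values of feature $i$ are

$$\phi_i(x)=\frac1n\sum_{S\subseteq U\setminus\{i\}}\binom{n-1}{|S|}^{-1}\big(g_x(S\cup\{i\})-g_x(S)\big),$$

$$\beta_i(x)=\frac1{2^{n-1}}\sum_{S\subseteq U\setminus\{i\}}\big(g_x(S\cup\{i\})-g_x(S)\big).$$

The *global impacts* are $\Phi_i=\mathbb E|\phi_i(X)|$ and $B_i=\mathbb E|\beta_i(X)|$. The first is the usual SHAP importance score [9].

### 1.1 The Ordering Hypothesis

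Karczmarz et al. [6] gave a linear-time algorithm for Banzhaf values of tree ensembles. Their Hypothesis 1 is that both values order the features of such models in the same way. They proved equality of the global impacts for monotone functions on the uniform hypercube. Their experiments showed close agreement on shallow trees. On deep trees they saw larger differences, which they attributed to rounding errors.

Exact agreement fails already at depth three. For uniform $\pm1$ features and $f=x_1x_2x_3+0.3x_4$, we have $\Phi_1=1/3$, $B_1=1/4$ and $\Phi_4=B_4=0.3$. The substantial question is therefore how large the disagreement can be.

There is reason to expect an exponential gap. An interaction of $j$ features enters $\phi_i$ with weight $1/j$, but enters $\beta_i$ with weight $2^{1-j}$. A tree with $L$ leaves can have interactions of order $L-1$, and different trees can cancel one another's low-order terms. For root-mean-square scores, the gap is indeed exponential in $L$ (Section 5). We prove that for mean absolute scores it is polynomial.

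### 1.2 Banzhaf Impacts vs. Shapley Impacts

In Theorems 1 and 2, $f$ is any ensemble of threshold trees of depth at most $D$ with $L$ leaves in total. The features are independent and have arbitrary distributions. Let $E_i$ average out feature $i$, and let

$$\mathrm{Inf}_i=\mathbb E|f(X)-E_if(X)|$$

be the mean change of the prediction when that feature is removed.

**Banzhaf values understate by at most a polynomial.**

**Theorem 1.** *There is an absolute constant $C$ such that, for every feature $i$,*

$$\Phi_i\le \mathrm{Inf}_i\le \min\{L^C,(3e)^{D-1}\}\cdot B_i .$$

Thus a sufficiently small Banzhaf impact certifies that a feature can be removed, at any depth. The first inequality holds for every probabilistic value, that is, every fixed weighted average of marginal contributions. So none of these values has a global impact above $L^CB_i$.

**Banzhaf values overstate by at most $O(\sqrt D)$.**

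**Theorem 2.** *For every feature $i$, we have $B_i\le 2\sqrt{eD}\cdot\Phi_i\le 3.3\sqrt D\cdot\Phi_i$.*

**Both gaps occur.**

**Theorem 3.** *For every $D\ge2$, each of the following holds for some feature of some single tree of depth $D$, with $L=2^D$ leaves and independent binary features:*

*(a) $\Phi_i/B_i\ge 3^D/(5D)=L^{\log_23}/(5\log_2L)$;*

*(b) $B_i/\Phi_i=\big(\sqrt{2/(3\pi)}+o(1)\big)\sqrt D$ as $D\to\infty$.*

Hence the worst ratio $B_i/\Phi_i$ at depth $D$ is $\Theta(\sqrt D)$, and the worst ratio $\Phi_i/B_i$ is $\min\{L,2^D\}^{\Theta(1)}$. The hypothesis holds in the following form: two features whose impacts under one method differ by a factor greater than $3.3\sqrt D\min\{L^C,(3e)^{D-1}\}$ are ordered identically by the other. The constant $C$ from our proof is large. The bound $L^C$ identifies the type of growth and is not a numerical guarantee for models of practical size.

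**A reverse inequality for noise.** A *box* is the indicator function of a product of intervals. The noise operator is $T_\rho=\prod_j(\rho\,\mathrm{Id}+(1-\rho)E_j)$. Our main technical result is the following.

**Theorem 4.** *For every $\rho\in(0,1)$ there is a constant $C(\rho)$ such that, for every $n$, every product probability measure on $\mathbb R^n$, and every real linear combination $h$ of $k$ boxes,*

$$\|h\|_1\le k^{C(\rho)}\,\|T_\rho h\|_1 .$$

When the boxes are single points of the uniform hypercube, this is the inequality behind noisy population recovery. In that case, the works of Wigderson and Yehudayoff [14], Lovett and Zhang [8], and De, Saks and Tang [4] yield the factors $k^{O(\log k)}$, $k^{O(\log\log k)}$ and $k^{O(1)}$, respectively. Distinct points cannot cancel before noise is applied. Boxes can, and $\|h\|_1$ may be arbitrarily small compared with the norms of the summands. Handling this cancellation is the main difficulty.

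## 2 Preliminaries

Let $\mu=\mu_1\times\dots\times\mu_n$ be the distribution of $X$. Throughout, $\|h\|=\mathbb E|h(X)|$. The operators $E_j$ are commuting projections and do not increase this norm. The definition of $T_\rho$ makes sense for every real $\rho$, and $T_\rho T_\sigma=T_{\rho\sigma}$.

**Trees.** Each internal node tests a condition $x_j<t$, and the model is the sum or the average of its trees. Hence $f$ is a linear combination of $L$ boxes, each depending on at most $D$ coordinates.

The endpoints of finitely many intervals cut each axis into finitely many cells. We replace each coordinate by its cell and discard cells of probability zero. We may therefore assume that coordinate $j$ ranges over a finite ordered set $\Omega_j$ whose points have positive probability. Every function on the product of these sets is a linear combination of boxes.

**Set functions.** Our $g_x$ is the idealized set function of [6]. It equals their coverage-based set function when the coverages are the probabilities under $\mu$. The next lemma is Owen's formula [11] in this setting.

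**Lemma 5.** *Let $h_i=f-E_if$, and let $T^{(i)}_\rho$ be the noise operator on the coordinates other than $i$. Then*

$$\beta_i=T^{(i)}_{1/2}h_i,\qquad \phi_i=\int_0^1T^{(i)}_\rho h_i\,d\rho .$$

*Proof.* By independence,

$$g_x(S\cup\{i\})-g_x(S)=\Big(\prod_{j\notin S\cup\{i\}}E_j\Big)h_i(x).\tag{1}$$

In the expansion of $T^{(i)}_\rho h_i$, this term has coefficient $\rho^{|S|}(1-\rho)^{n-1-|S|}$. The coefficient equals $2^{1-n}$ at $\rho=1/2$, and its integral is $\frac1n\binom{n-1}{|S|}^{-1}$. ∎

By (1), every probabilistic value has global impact at most $\|h_i\|=\mathrm{Inf}_i$.

Now fix $x_i$. Boxes that do not depend on feature $i$ contribute nothing to $h_i$. So $h_i(x_i,\cdot)$ is a combination of at most $L$ boxes, each depending on at most $D-1$ coordinates. Applying Theorem 4 with $\rho=1/2$ and averaging over $x_i$ gives $\mathrm{Inf}_i\le L^CB_i$. The remaining part of Theorem 1, and Theorem 2, follow in the same way from Lemma 6 below.

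## 3 The Polynomial Bound: Outline

This section is informal. The proof of Theorem 4 is in Sections 6 and 7.

Consider first a simple induction on the coordinates. Write $h(u)$ for $h$ with its first coordinate fixed to $u$. Call $u$ popular if it lies in the first interval of at least two thirds of the boxes. If $u$ is unpopular, then $h(u)$ involves at most $2k/3$ boxes. If $u$ and $v$ are both popular, the same holds for $h(u)-h(v)$. The norm lost by averaging out the first coordinate is thus controlled by functions with fewer boxes. This loses a factor $O(n)$ at each of $O(\log k)$ levels, and gives only $n^{O(\log k)}$.

To amortize these losses we introduce a potential $N(h)$. It is the cheapest way to write $h$ as a sum of pieces, where a piece is charged for both its norm and its number of boxes. Using a single piece shows that $N(h)\le k^{O(1)}\|h\|$, regardless of cancellation. We then prove

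$$\|h\|^2\le\|T_\rho h\|\cdot N(h).$$

There are two steps. First, at no extra cost, each piece can be split into *regular* pieces, which depend on the first coordinate almost like the indicator of a set. This step uses that the sides of a box are intervals. Second, if these sets disagree, noise in the first coordinate lowers the potential by an amount proportional to the disagreement. The popularity argument shows that the norm lost is only a small multiple of the same disagreement.

## 4 Bounds in Terms of Depth

A function has *degree at most $d$* if it is a sum of functions of at most $d$ coordinates each. Noise preserves this property.

We use two standard facts about a function $\Psi(z)=\sum_S\hat\Psi(S)\prod_{j\in S}z_j$ on the uniform cube $\{-1,1\}^n$ [10, Chapter 9].

- **(H1)** For $1\le p\le2$, we have $\sum_S(p-1)^{|S|}\hat\Psi(S)^2\le\|\Psi\|_p^2$.
- **(H2)** If $\Psi$ has degree at most $d$, then $\|\Psi\|_2\le e^d\|\Psi\|_1$.

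**Lemma 6.** *Let $h$ have degree at most $d$, under any product measure. Then $\|h\|\le(3e)^d\|T_{1/2}h\|$. If $d\ge1$, then also*

$$\|T_{1/2}h\|\le2\sqrt{ed}\,\Big\|\int_0^1T_\rho h\,d\rho\Big\|.$$

*Proof.* Let $\psi$ have degree at most $d$, and let $X,Y$ be independent samples from $\mu$. Define $\Psi(z)$ as the value of $\psi$ at the point whose $j$-th coordinate is $X_j$ if $z_j=1$ and $Y_j$ otherwise. Then $\Psi$ has degree at most $d$, we have $\mathbb E\|\Psi\|_1=\|\psi\|$, and

$$T_\rho\psi(X)=\mathbb E_Y\sum_S(2\rho-1)^{|S|}\hat\Psi(S).\tag{2}$$

For $\rho\in[0,1]$, this follows by taking independent $z_j$ of mean $2\rho-1$. Both sides are polynomials in $\rho$, so it holds for all $\rho$.

Exchanging $X_j$ and $Y_j$ preserves the distribution and negates $\hat\Psi(S)$ exactly when $j\in S$. Average over all sets of exchanges and apply Cauchy–Schwarz. For any numbers $a_0,a_1,\dots$, this gives

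$$\mathbb E\Big|\sum_Sa_{|S|}\hat\Psi(S)\Big|\le\mathbb E\Big(\sum_Sa_{|S|}^2\hat\Psi(S)^2\Big)^{1/2}.\tag{3}$$

For the first claim, take $\psi=T_{1/2}h$, so that $h=T_2\psi$. Apply (2), then (3) with $a_j=3^j$, then (H2).

For the second claim, take $\psi=\int_0^1T_\sigma h\,d\sigma$. Then $\rho T_\rho\psi=\int_0^\rho T_\sigma h\,d\sigma$. Differentiating at $\rho=1/2$ and using (2) gives

$$T_{1/2}h(X)=\mathbb E_Y\sum_{|S|\le1}\hat\Psi(S).$$

Let $p=1+1/(4d)$ and $\theta=2(p-1)/p\le1/(2d)$. By (H1), Hölder's inequality and (H2),

$$\Big(\sum_{|S|\le1}\hat\Psi(S)^2\Big)^{1/2}\le2\sqrt d\,\|\Psi\|_p\le2\sqrt d\,\|\Psi\|_1^{1-\theta}\|\Psi\|_2^\theta\le2\sqrt{ed}\,\|\Psi\|_1 .$$

Inequality (3) finishes the proof. ∎

## 5 Extremal Examples

In the first three examples, $d=D-1$, the explained feature $x_0$ is a uniform sign, and $f=x_0h(x_1,\dots,x_d)$. All features are binary, so a complete tree of depth $D$ computes $f$. By Lemma 5, $B_0=\|T_{1/2}h\|$ and $\Phi_0=\|\int_0^1T_\rho h\,d\rho\|$.

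**Proof of Theorem 3(a).** Let $x_j\in\{0,1\}$ have mean $p$, and let $h=\prod_j(2x_j/p-1)$. Then $T_\rho h=\prod_j(2\rho x_j/p+1-2\rho)$, so $B_0=1$. Testing against the sign $\prod_j(2x_j-1)$ gives

$$\Phi_0\ge\int_0^1\big(2\rho+(1-2\rho)(2p-1)\big)^d\,d\rho .$$

As $p\to0$, the right side tends to $\int_0^1(4\rho-1)^d\,d\rho\ge(3^D-1)/(4D)>3^D/(5D)$. ∎

**Proof of Theorem 3(b).** Let the $x_j$ be uniform signs, and let $h=\sum_S(|S|+1)\prod_{j\in S}x_j$. Then $\int_0^1T_\rho h\,d\rho=\prod_j(1+x_j)$, so $\Phi_0=1$. On the other hand,

$$T_{1/2}h=\prod_j\Big(1+\frac{x_j}2\Big)\cdot\Big(1+\sum_j\frac{x_j}{2+x_j}\Big).$$

The first factor is a product probability density. Hence $B_0=\mathbb E|1+Y_1+\dots+Y_d|$, where the $Y_j$ are independent, equal to $1/3$ with probability $3/4$ and to $-1$ otherwise. They have mean $0$ and variance $1/3$. The central limit theorem, with uniform integrability from the second moments, gives $B_0\sim\sqrt{2d/(3\pi)}$. ∎

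Either gap yields a reversed ordering: add a one-split tree on a new feature whose impact lies between $\Phi_0$ and $B_0$.

**Squares cannot replace absolute values.** For uniform signs and $h=\prod_j(1+x_j)$, a tree with $d+2$ leaves computes $f$, and $\Phi_0=B_0=1$. By Parseval's identity, however, $\mathbb E\phi_0^2\ge2^d/(d+1)^2$ and $\mathbb E\beta_0^2=(5/4)^d$.

**Independence cannot be dropped.** Let $X$ be uniform on the two points $\pm(1,1,1)$, and let $f=x_1(x_2x_3-c)$. At either point, the marginal contribution of feature 1 is $x_1(1-c)$ when $|S|\in\{0,2\}$, and $x_1(-1-c)$ when $|S|=1$. Thus $\Phi_1=|1/3-c|$ and $B_1=|c|$. Either impact can vanish while the other does not.

## 6 Splitting into Regular Pieces

Fix $\rho\in(0,1)$. Let $m\ge1$ and $\kappa\in(0,1]$ be parameters, to be chosen in Section 7, and put $q=1/(2m)$. Choose $\alpha\ge16$ such that

$$18\,(2/3)^{\alpha-1-1/q}\le\kappa.\tag{4}$$

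In particular, $\alpha>1+1/q$.

### 6.1 The Potential

Let $k(h)$ be the least number of boxes whose span contains $h$. Taking the infimum over finite decompositions, define

$$R(h)=\inf\Big\{\sum_bk(h_b)^\alpha\|h_b\|^q:\ h=\sum_bh_b\Big\},\qquad N(h)=R(h)^{1/q}.$$

We use these definitions for any number of coordinates. With no coordinates, the only box is the constant $1$. Clearly $R$ is subadditive, $N(ch)=|c|N(h)$, and $\sqrt N=R^m$. Since $q\le1$,

$$\|h\|\le N(h)\le k(h)^{\alpha/q}\|h\|.\tag{5}$$

From now on, $\Omega=\Omega_1$, the symbol $\mu$ means $\mu_1$, and integrals are over $\Omega$ with respect to $\mu$. For $u\in\Omega$, the restriction $h(u)$ is a function of the remaining coordinates. Thus $\|h\|=\int\|h(u)\|$. Put $\bar h=\int h(u)$. For a nonempty set $A\subseteq\Omega$, define the probability densities

$$P_A=\mathbf 1_A/\mu(A),\qquad Q_A=\rho P_A+1-\rho .$$

**Definition.** A function $h$ is a *regular piece of weight $w>0$* if there are a nonempty set $A\subseteq\Omega$, a number $\eta\in[0,1]$, and a function $F$ of the remaining coordinates with the following properties. Writing $r(u)=h(u)-P_A(u)F$ and $\varepsilon(u)=N(r(u))/w$, we have

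- **(R1)** $N(\lambda F+\lambda'\bar h)\le w\,(\lambda(1-\eta)+\lambda')$ for all $\lambda,\lambda'\ge0$;
- **(R2)** $\int\big(\varepsilon^qQ_A^{1-q}+\varepsilon\big)\le\kappa\eta$.

Its *price* is $w^q$.

A *product* is a function $u\mapsto\mathbf 1_J(u)H$, where $J\subseteq\Omega$ is any set. A nonzero product is regular with price

$$k(H)^\alpha\big(\mu(J)\|H\|\big)^q .$$

Indeed, take $A=J$, $F=\mu(J)H$ and $\eta=0$, and use (5). Zero pieces are always discarded.

**Lemma 7.** *Every $h\ne0$ is a finite sum of regular pieces of total price at most $k(h)^\alpha\|h\|^q$.*

The rest of this section proves Lemma 7. Scale so that $\|h\|=1$, let $k=k(h)$, and measure prices in units of $k^\alpha$. We must achieve total price at most $1$. Write

$$h(u)=\sum_{a=1}^k\mathbf 1_{I_a}(u)H_a,$$

where each $I_a$ is a nonempty interval and each $H_a$ is a multiple of a box.

Let $A$ be the set of points that lie in at least $2k/3$ of the intervals. If $A\neq\emptyset$, let $u^*$ minimize $\|h(u)\|$ over $A$, and put

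$$r(u)=h(u)-\mathbf 1_A(u)h(u^*)=\sum_a\sigma_a(u)H_a,\qquad\sigma_a(u)=\mathbf 1_{I_a}(u)-\mathbf 1_A(u)\mathbf 1_{I_a}(u^*).$$

If $A=\emptyset$, put $r=h$ and $\sigma_a=\mathbf 1_{I_a}$.

Let $t(u)$ be the fraction of indices $a$ with $\sigma_a(u)\ne0$. Then $t(u)\le2/3$ everywhere. Outside $A$, this follows from the definition of $A$. Inside $A$, at least a third of the intervals contain both $u$ and $u^*$.

### 6.2 Chaining

**Lemma 8.** *Let $0<\tau\le1$, and suppose $t\le\tau$ on a set $Z\subseteq\Omega$. Then $\mathbf 1_Zr$ is a finite sum of products of total price at most $54\,\tau^{\alpha-1}\|\mathbf 1_Zr\|^q$.*

*Proof.* Define the nondecreasing function

$$c(u)=\frac{|\{a:\min I_a\le u\}|+|\{a:\max I_a<u\}|}{k}\in[0,2].$$

At most $k|c(u)-c(v)|$ intervals contain exactly one of $u$ and $v$.

For $\ell\ge0$, partition $Z$ into *cells of level $\ell$* according to the values of $\mathbf 1_A(u)$ and $\lfloor2^\ell c(u)/\tau\rfloor$. These partitions are nested, and level $\ell$ has at most $6\cdot2^\ell/\tau$ cells. If $u,v$ share a cell of level $\ell$, then $r(u)-r(v)$ is a combination of at most $\tau2^{-\ell}k$ boxes. In particular, $r$ is constant on every cell once $\ell$ is large.

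In each cell $J$, choose $u_J$ minimizing $\|r(u)\|$. Let $J^+$ be the cell containing $J$ at the previous level. Telescoping gives a sum with finitely many nonzero terms:

$$\mathbf 1_Zr=\sum_{J\text{ of level }0}\mathbf 1_J\,r(u_J)+\sum_{\ell\ge0}\ \sum_{J\text{ of level }\ell+1}\mathbf 1_J\,\big(r(u_J)-r(u_{J^+})\big).$$

By minimality, $\mu(J)\|r(u_{J^+})\|\le\mu(J)\|r(u_J)\|\le\|\mathbf 1_Zr\|$. The total price is therefore at most

$$\Big(\frac6\tau\,\tau^\alpha+\sum_{\ell\ge0}\frac{12\cdot2^\ell}{\tau}\,(\tau2^{-\ell})^\alpha\,2^q\Big)\|\mathbf 1_Zr\|^q\le54\,\tau^{\alpha-1}\|\mathbf 1_Zr\|^q .\qquad∎$$

### 6.3 Proof of Lemma 7

If $A=\emptyset$, Lemma 8 with $Z=\Omega$ and $\tau=2/3$ gives total price at most $54(2/3)^{15}<1$.

Assume $A\ne\emptyset$, and set

$$F=\mu(A)h(u^*),\qquad\eta=1-\|F\|,\qquad\xi(u)=\|h(u)\|-(1-\eta)P_A(u),\qquad M=1+P_A .$$

The choice of $u^*$ gives $\xi\ge0$ and $\int\xi=\eta\in[0,1]$. Moreover,

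$$\int M=2,\qquad Q_A\le M,\qquad\|r(u)\|\le\xi(u)+2M(u).$$

Call $u$ *cheap* if $\xi(u)\le t(u)M(u)$. The point $u^*$ is cheap, since $\xi(u^*)=0$. At every point that is not cheap,

$$t\,(\xi+2M)\le3\xi.\tag{6}$$

Let $s\le2/3$ be the largest value of $t$ at a cheap point.

**Case 1: $\eta\ge s^{1+1/q}$.** We show that $h$ itself is regular with weight $w=k^{\alpha/q}$, which has price $1$ in our units.

Both $F$ and $\bar h$ lie in the span of the $H_a$, and their norms are at most $1-\eta$ and $1$. So (5) gives (R1). It also gives $\varepsilon\le t^{\alpha/q}(\xi+2M)$, and hence

$$\varepsilon^qQ_A^{1-q}+\varepsilon\le2t^\alpha(\xi+2M).$$

At cheap points, the right side is at most $6s^\alpha M$. At all other points it is at most $6(2/3)^{\alpha-1}\xi$, by (6). By the case assumption and (4), its integral is at most

$$12s^\alpha+6(2/3)^{\alpha-1}\eta\le18(2/3)^{\alpha-1-1/q}\,\eta\le\kappa\eta .$$

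This is (R2).

**Case 2: $\eta<s^{1+1/q}$.** Now $s>0$, and we split $h=\mathbf 1_Ah(u^*)+r$ entirely into products.

First consider $r$. On $\{t\le s\}$, apply Lemma 8 with $\tau=s$ and $\|r\|\le2$. The set $\{t>s\}$ contains no cheap point, so by (6) the norm of $r$ on it is at most $3\eta/s\le3s^{1/q}$. Apply Lemma 8 there with $\tau=2/3$. Since $3^q\le2$, the total price for $r$ is at most

$$108\,s^{\alpha-1}+108\,(2/3)^{\alpha-1}s.\tag{7}$$

Next consider $\mathbf 1_Ah(u^*)$. Let $v$ be a cheap point with $t(v)=s$, and consider the $sk$ indices with $\sigma_a(v)\ne0$.

If at least half of them satisfy $u^*\notin I_a$, then $h(u^*)$ uses at most $(1-s/2)k$ boxes. The product $\mathbf 1_Ah(u^*)$ then has price at most $(1-s/2)^\alpha$.

Otherwise, at least half of them satisfy $u^*\in I_a$. Define

$$H=\begin{cases}h(v)&\text{if }v\in A,\\ h(u^*)-h(v)&\text{if }v\notin A.\end{cases}$$

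Each index with $\sigma_a(v)\neq0$ and $u^*\in I_a$ has coefficient zero in $H$. So $k(H)\le(1-s/2)k$. Since $v$ is cheap, $\mu(A)\|h(v)\|$ is at most $1+2s$ if $v\in A$, and at most $s$ if $v\notin A$. In both cases, $\mu(A)\|H\|\le1+2s$.

The difference $h(u^*)-H=\pm r(v)$ uses at most $sk$ boxes, and $\mu(A)\|h(u^*)-H\|\le4$. The two products $\mathbf 1_AH$ and $\mathbf 1_A(h(u^*)-H)$ therefore have total price at most

$$(1-s/2)^\alpha(1+2s)^q+4^qs^\alpha\le e^{-7s}+2s^\alpha\le1-s+2s^\alpha.\tag{8}$$

This bound also covers the first alternative. Adding (7) and (8) gives at most

$$1-s+218\,(2/3)^{\alpha-2}s\le1,$$

because $218\,(2/3)^{14}<1$. ∎

## 7 The Reverse Inequality for Boxes

**Lemma 9.** *The parameters $m,\kappa,\alpha$ can be chosen, depending only on $\rho$, so that every function $h$ of any number of coordinates satisfies*

$$\|h\|^2\le\|T_\rho h\|\cdot N(h).$$

Together with (5), this proves Theorem 4 with $C(\rho)=\alpha/q$.

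We use induction on the number of coordinates. With no coordinates, the claim follows from (5). For a function $H$ of the coordinates other than the first, write $G(H)=\|T_\rho H\|$. This is a norm, and the induction hypothesis says

$$\|H\|\le\sqrt{G(H)N(H)}.\tag{9}$$

Let $h\ne0$ and $\gamma=\|T_\rho h\|$. We have $\gamma>0$ because $T_\rho$ is invertible. Suppose $h=\sum_bh_b$ is a sum of regular pieces of weights $w_b$, and put $W=(\sum_bw_b^q)^{1/q}$. By Lemma 7, the infimum of $W$ over such decompositions is at most $N(h)$. It therefore suffices to prove

$$\|h\|\le\sqrt{\gamma W}.$$

Denote the data of piece $b$ by $A_b,\eta_b,F_b,r_b,\varepsilon_b$, and write $P_b=P_{A_b}$ and $Q_b=Q_{A_b}$. The numbers $\pi_b=(w_b/W)^q$ form a probability distribution on the pieces.

We record two tools. First, suppose $N(H_b)\le w_by_b$ for all $b$, and the set $\{b:y_b\ne0\}$ has $\pi$-measure at most $\nu$. Subadditivity of $R$ and Hölder's inequality give

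$$\sqrt{N\Big(\sum_bH_b\Big)}\le\sqrt W\Big(\sum_b\pi_by_b^q\Big)^m\le\sqrt W\,\nu^{m-1}\sum_b\pi_b\sqrt{y_b}.\tag{10}$$

Second, for $\theta\in[q,1]$ we have $\varepsilon_b^\theta Q_b^{1-\theta}\le\varepsilon_b^qQ_b^{1-q}+\varepsilon_b$. So (R2) implies

$$\int\varepsilon_b^\theta Q_b^{1-\theta}\le\kappa\eta_b\qquad(q\le\theta\le1).\tag{11}$$

Let $h^\rho(u)=\rho h(u)+(1-\rho)\bar h$ and $p(u)=G(h^\rho(u))/\gamma$. Then $\int p=1$. Since $\bar h=\int h^\rho(u)$, we have $G(\bar h)\le\gamma$, and consequently

$$G(h(u))\le\gamma\,(p(u)+1)/\rho.\tag{12}$$

We measure the disagreement of the pieces by

$$\delta_b=\big(\sqrt p-\sqrt{Q_b}\big)^2,\qquad\Delta_b=\int\delta_b,\qquad\Lambda=\sum_b\pi_b(\Delta_b+\eta_b).$$

### 7.1 The Gain from Noise

**Lemma 10.** $\ \|\bar h\|\le\sqrt{\gamma W}\,\big(1-\rho\Lambda/4+3m2^m\sqrt\kappa\,\Lambda\big)$.

*Proof.* Let $Q_b'=Q_b-\rho\eta_bP_b$. Then $0<Q_b'\le Q_b$ and $\int Q_b'=1-\rho\eta_b$. Write

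$$h_b^\rho(u)=\big[\rho P_b(u)F_b+(1-\rho)\bar h_b\big]+\rho\,r_b(u).$$

By (R1), the value of $N$ on the bracket is at most $w_bQ_b'(u)$. Subadditivity of $R$ and the mean value theorem give

$$\sqrt{N(h^\rho_b(u))/w_b}\le\big((Q_b')^q+\varepsilon_b^q\big)^m\le\sqrt{Q_b'}+m2^m\zeta_b,\qquad\zeta_b=\varepsilon_b^qQ_b^{1/2-q}+\sqrt{\varepsilon_b}.$$

By (9), and (10) with $\nu=1$,

$$\|\bar h\|\le\int\|h^\rho(u)\|\le\sqrt{\gamma W}\sum_b\pi_b\Big(\int\sqrt{pQ_b'}+m2^m\int\zeta_b\sqrt p\Big).$$

The first integral in parentheses is at most $\int\sqrt{pQ_b}=1-\Delta_b/2$. It is also at most $\int(p+Q_b')/2=1-\rho\eta_b/2$. Hence it is at most $1-\rho(\Delta_b+\eta_b)/4$.

For the second integral, (11) gives $\int\zeta_b\sqrt{Q_b}\le2\kappa\eta_b$ and $\int\zeta_b^2\le4\kappa\eta_b$. Since $\sqrt p\le\sqrt{Q_b}+\sqrt{\delta_b}$, Cauchy–Schwarz yields

$$\int\zeta_b\sqrt p\le2\kappa\eta_b+2\sqrt{\kappa\eta_b\Delta_b}\le3\sqrt\kappa\,(\Delta_b+\eta_b).\qquad∎$$

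### 7.2 The Loss from Averaging

In this subsection, $K$ denotes constants that depend only on $\rho$. Their values may change between occurrences.

**Lemma 11.** $\ \|h\|-\|\bar h\|\le K\sqrt{\gamma W}\,\big((5/6)^m+10^m\sqrt\kappa\big)\Lambda$.

*Proof.* Let $A=\{u:\pi\{b:u\in A_b\}\ge2/3\}$. Choose a random pair $(u,v)$ as follows. Draw $u$ from $\mu$. If $u\in A$, draw $v$ afresh from $\mu$ conditioned on $A$. Otherwise let $v$ be an extra point $\bot$, at which $h,P_b,r_b,\varepsilon_b,\delta_b$ are defined to be zero. This pair has three properties.

1. If $\psi\ge0$ and $\psi(\bot)=0$, then $\mathbb E\psi(v)=\int_A\psi\le\int\psi$.
2. For every possible pair, $\pi\{b:P_b(u)=P_b(v)\}\ge1/3$.
3. $\|h\|-\|\bar h\|\le2\,\mathbb E\|h(u)-h(v)\|$.

The first is immediate. For the second, use the sets $A_b$ containing both points when $u\in A$, and those missing $u$ otherwise. The third is trivial if $A=\emptyset$. Otherwise, comparing $h(u)$ with the mean of $h$ on $A$ gives

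$$\int_A\|h(u)\|\le\Big\|\int_Ah\Big\|+\mathbb E\big[\mathbf 1_A(u)\|h(u)-h(v)\|\big].$$

Now use $\|\int_Ah\|\le\|\bar h\|+\int_{\Omega\setminus A}\|h(u)\|$, and add $\int_{\Omega\setminus A}\|h(u)\|$ to both sides.

**Bounding the disagreement.** Put $d_b=|P_b(u)-P_b(v)|$ and $\omega_b=d_b+\delta_b(u)+\delta_b(v)$. We claim that

$$\sum_b\pi_b\,\mathbb E\omega_b\le K\Lambda.\tag{13}$$

Take two pieces $b,c$ with $\mu(A_b)\ge\mu(A_c)$. Then $P_b>P_c$ exactly on $A_b\setminus A_c$. On this set, $Q_c\le Q_b\le P_b$ and $Q_b-Q_c=\rho P_b$, so $(\sqrt{Q_b}-\sqrt{Q_c})^2\ge\rho^2P_b/4$. Therefore

$$\int|P_b-P_c|=2\int_{A_b\setminus A_c}P_b\le\frac{16}{\rho^2}(\Delta_b+\Delta_c).$$

The resulting bound is symmetric in $b$ and $c$, so it holds for all pairs.

Whenever $P_c(u)=P_c(v)$, we have $d_b\le|P_b-P_c|(u)+|P_b-P_c|(v)$. Properties 1 and 2 thus give

$$\mathbb Ed_b\le6\sum_c\pi_c\int|P_b-P_c|.$$

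Together with $\mathbb E(\delta_b(u)+\delta_b(v))\le2\Delta_b$, this proves (13).

**Bounding $G$.** Let $V=G(h(u)-h(v))/\gamma$. On $\Omega$ we have $p\le2Q_b+2\delta_b$ and $1\le Q_b/(1-\rho)$. If $v\ne\bot$, we also have $|Q_b(u)-Q_b(v)|\le d_b$. Hence (12) gives, for every $b$,

$$V\le K\big(Q_b(y)+\omega_b\big)\qquad\text{for each }y\in\{u,v\}\cap\Omega.\tag{14}$$

If $d_b\ne0$, one such $y$ satisfies $P_b(y)=d_b\ge1$, and then $Q_b(y)\le d_b\le\omega_b$. So in all cases,

$$\sqrt{Vd_b}\le K\omega_b.\tag{15}$$

For $y=u$ or $y=v$, we combine (14), Cauchy–Schwarz, property 1 and (11) to get

$$\mathbb E\sqrt{V\varepsilon_b(y)}\le K\Big(\int\sqrt{Q_b\varepsilon_b}+\Big(\mathbb E\omega_b\int\varepsilon_b\Big)^{1/2}\Big)\le K\sqrt\kappa\,(\eta_b+\mathbb E\omega_b).\tag{16}$$

**Bounding $N$.** Write

$$h(u)-h(v)=\sum_b\big(P_b(u)-P_b(v)\big)F_b+\sum_br_b(u)-\sum_br_b(v),$$

and let $R_1,R_2,R_3$ be the values of $R$ on the three sums. Since $R_1+R_2+R_3\le\max\{\frac54R_1,10R_2,10R_3\}$,

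$$\sqrt{N(h(u)-h(v))}\le(5/4)^mR_1^m+10^m(R_2^m+R_3^m).$$

By (R1), $N(F_b)\le w_b$. Property 2 lets us apply (10) to the first sum with $\nu=2/3$. We apply it to the other two with $\nu=1$. This gives

$$\sqrt{N(h(u)-h(v))}\le\sqrt W\sum_b\pi_b\Big(\tfrac32(5/6)^m\sqrt{d_b}+10^m\big(\sqrt{\varepsilon_b(u)}+\sqrt{\varepsilon_b(v)}\big)\Big).$$

Multiply by $\sqrt{\gamma V}$ and take expectations. By (9), (15), (16) and (13),

$$\mathbb E\|h(u)-h(v)\|\le K\sqrt{\gamma W}\,\big((5/6)^m+10^m\sqrt\kappa\big)\Lambda .$$

Property 3 finishes the proof. ∎

### 7.3 Choosing the Parameters

Let $K$ be the constant of Lemma 11. First choose $m$ so that $K(5/6)^m\le\rho/8$. Then choose $\kappa$ so that $(3m2^m+K10^m)\sqrt\kappa\le\rho/8$. Finally choose $\alpha\ge16$ satisfying (4). All three choices depend only on $\rho$.

Adding Lemmas 10 and 11 now gives $\|h\|\le\sqrt{\gamma W}$. This completes the induction and proves Lemma 9, Theorem 4 and Theorem 1. ∎

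## 8 Other Related Work

**Attribution methods.** Saari and Sieberg [12] showed that different power indices can rank the players of a game very differently. Recent tree algorithms [7, 13] compute Shapley values by integrating weighted Banzhaf values, as in Lemma 5.

The closest result on global impacts beyond [6] is due to Bhattacharjee, Frohnapfel and von Luxburg [1]. They show that, with dependent features, a zero SHAP impact need not mean that a feature is unused. They recommend computing the impact under the product of the marginals, by permuting each data column independently. For models with values in $[0,1]$, an impact at most $\epsilon$ then places the model within squared $L^2$ distance $n^2\epsilon$ of one that ignores the feature. Our theorems apply to this product distribution for any dataset. Theorem 1 supplies a guarantee for Banzhaf values that depends on neither $n$ nor the range of the model.

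**Noise and subcubes.** Chen and Moitra [3] proved that a mixture of $k$ subcubes is determined by its moments of order $O(\log k)$. Their learning bounds have a superpolynomial dependence on $k$. Eskenazis and Ivanisvili [5] proved reverse bounds for noise on the uniform cube that are exponential in the degree. The first part of Lemma 6 is a bound of this kind, and its proof uses only symmetrization and Bonami's hypercontractive inequality [2]. Reducing the number of terms by a constant factor through a minority coordinate is the idea behind partial identification [14]. Lemma 8 is a chaining argument in the usual sense.

## 9 Conclusions

For tree ensembles with independent features, the Shapley and Banzhaf global impacts are polynomially equivalent in the size of the model. The relation is asymmetric. The Banzhaf impact can exceed the Shapley impact by a factor of order $\sqrt D$, and can fall below it by a factor $\min\{L,2^D\}^{\Theta(1)}$. Both gaps occur for single trees in exact arithmetic, so disagreement on deep trees need not come from rounding.

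The best exponent in Theorem 1 remains open. Theorem 3 shows that it is at least $\log_23$.
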